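\documentclass[a4paper,reqno,oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rset}{\mathfrak{R}}
\newcommand{\Sset}{\mathfrak{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\halt}{\mathsf{h}}

\begin{document}

\title{When do two sets of motifs give the same overlapping clustering scheme?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of motifs and an integer $k$ determine a method for finding overlapping communities in a graph: copies of the motifs are merged whenever they share $k$ vertices. These are the representable clustering schemes of Agdur~\cite{agdur}. Different sets of motifs can give the same scheme, and we ask whether one can tell when they do.

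For finite sets of connected simple graphs, we show that equality of the schemes is decidable if and only if $k\le 3$, while isomorphism is decidable if and only if $k\le 2$. In the decidable cases, it is enough to compare the schemes on graphs with at most three times as many vertices as the largest motif. In the other cases, there is a fixed finite set of motifs for which no algorithm can tell whether one further motif changes the scheme.

For hypergraph motifs, both problems are undecidable for every $k\ge2$. For $(k+1)$-connected motifs, on the other hand, they coincide and are solved by a simple criterion, whatever the value of $k$.
\end{abstract}

\section{Introduction}

Communities in real networks tend to overlap: a person has both colleagues and relatives, and a protein can take part in several complexes. A widely used way of finding such communities is the clique percolation method of Palla, Derényi, Farkas and Vicsek~\cite{palla}, which merges cliques that have many vertices in common.

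Methods of this kind also come out of the axiomatic study of clustering. Carlsson and Mémoli~\cite{cm} treated clustering schemes as functors, and found that the well-behaved ones are represented by a set of model spaces. Overlapping clusters were brought into the functorial picture in~\cite{cghs}, and Agdur~\cite{agdur} introduced representability for overlapping clusterings of hypergraphs. In that work a set $\Rset$ of \emph{motifs} and an overlap $k\in\mathbb{N}\cup\{\infty\}$ give a scheme $\Pi_{\Rset,k}$, and up to isomorphism these are all the excisive functorial schemes. Clique percolation is the case $\Rset=\{K_{k+1}\}$.

Given such a classification, one would like to know when two entries in the list are the same. There are two things this could mean:
\begin{enumerate}
    \item The schemes are \emph{equal} if they find the same parts in every graph.
    \item The schemes are \emph{isomorphic} if they do so once we discard the \emph{spurious} parts, those properly contained in another part.
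\end{enumerate}

Without overlaps, the question is understood. Mémoli and Pinto~\cite[Section~6]{mp} characterise when two families of motifs represent the same endofunctor of directed graphs. Agdur~\cite{agdur} shows that $\Pi_{\Rset\cup\{B\},1}=\Pi_{\Rset,1}$ exactly when $V(B)$ is a part of $\Pi_{\Rset,1}(B)$, so for $k=1$ it suffices to run each scheme on the motifs of the other. The same paper shows by an example that this test fails for $k=2$. We know of no replacement in the literature for any finite $k\ge2$.

We determine when a replacement exists. The answer turns out to depend on whether the spurious parts are kept.

\begin{theorem}[Main results]\label{thm:main}
Let $k$ be a positive integer.
\begin{enumerate}
    \item Let $\Rset$ and $\Sset$ be sets of connected simple graphs on at most $m$ vertices. If $k\le3$, and $\Pi_{\Rset,k}$ and $\Pi_{\Sset,k}$ find the same parts in all graphs on at most $3m$ vertices, then they are equal. If $k\le2$, and they find the same maximal parts in these graphs, then they are isomorphic.
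    \item If $k\ge4$, there is a finite set $\Rset$ of connected simple graphs for which it is undecidable whether a given connected simple graph $B$ satisfies $\Pi_{\Rset\cup\{B\},k}=\Pi_{\Rset,k}$. If $k\ge3$, the same is true with isomorphism in place of equality.
    \item If the motifs may be arbitrary hypergraphs, both undecidability statements hold for all $k\ge2$.
\end{enumerate}
\end{theorem}

So for connected simple motifs and $k=3$, the spurious parts make the difference between a finite check and the halting problem.

Comparing recursively defined queries is known to be undecidable in other settings, such as Datalog~\cite{shmueli} and path queries under atom-injective semantics~\cite{fr}. Our reduction uses a standard idea from that area, found for instance in~\cite{nsv,fr}: a badly encoded computation is recognised by a small pattern. We also build on the observation in~\cite{agdur} that two separate families of copies can cover the same vertices. The difficulty particular to clustering is that we have no control over where a motif is used. Any two copies that share $k$ vertices are merged, including the copies meant to detect errors, and the first part of Theorem~\ref{thm:main} shows that for small $k$ this obstacle cannot be overcome.

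Finally, we look at the connectivity of the motifs. For $k\ge6$, both problems remain undecidable for $\lceil k/2\rceil$-connected motifs. For $(k+1)$-connected motifs we give an exact criterion, valid for every $k$.

\section{Preliminaries}

The only outside result that our proofs need is that machines with a queue can simulate Turing machines. We state the form we use in Section~\ref{sec:undec}.

\paragraph*{List of notation}
\begin{enumerate}
    \item Graphs are simple, except in Appendix~\ref{app:hyper}. Subgraphs need not be induced, and $G|_U$ is the subgraph induced by $U$.
    \item Sets of motifs are written $\Rset$ and $\Sset$. Motifs are finite and have at least one vertex.
    \item Families of subgraphs are written $\cA$ and $\cC$, and $V(\cC)$ is the set of vertices lying in some member of $\cC$.
    \item The overlap $k$ is a positive integer. We leave aside $k=\infty$, where the parts are the vertex sets of the copies, and two schemes can be compared on their motifs.
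\end{enumerate}

\section{Definitions of our terms}

We begin with a direct description of the schemes of~\cite{agdur}.

\begin{definition}
An \emph{$\Rset$-copy} in $G$ is a subgraph isomorphic to a member of $\Rset$. Two subgraphs \emph{touch} if they have at least $k$ vertices in common, and a subgraph touches a family if it touches one of its members. Paths and connectedness in a family of copies always refer to this relation.

An \emph{$\Rset$-cluster} of $G$ is a connected component of the family of all $\Rset$-copies. The \emph{$\Rset$-parts} of $G$ are the sets $V(\cC)$ for the $\Rset$-clusters $\cC$, and $\Pi_{\Rset,k}(G)$ is $V(G)$ with this set of parts. We call $G$ \emph{$\Rset$-whole} if $V(G)$ is an $\Rset$-part.
\end{definition}

This definition, and the rest of this section, apply equally to hypergraphs. Simple motifs see only the edges of size two in a hypergraph, so for them nothing is lost by clustering simple graphs only.

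Each $\Pi_{\Rset,k}$ is a functor. A morphism of graphs is an injection sending edges to edges, and a morphism of sets with parts is a function sending each part into a part.

\begin{lemma}\label{lem:iso}
The functors $\Pi_{\Rset,k}$ and $\Pi_{\Sset,k}$ are isomorphic if and only if they find the same maximal parts in every graph, and this holds if and only if they have the same whole graphs.
\end{lemma}
\begin{proof}
Naturality along the morphisms $K_1\to G$ forces a natural transformation to be the identity on each $V(G)$. The identity is an isomorphism exactly when every part of either scheme lies in a part of the other, that is, when the maximal parts agree. In that case the whole graphs agree. Conversely, suppose the whole graphs agree and $p$ is an $\Rset$-part of $G$. Then $G|_p$ is $\Rset$-whole, hence $\Sset$-whole, and so $p$ lies in an $\Sset$-part of $G$. The other direction is symmetric.
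\end{proof}

\begin{example}\label{ex:diamond}
Here is a version for simple graphs of the counterexample in~\cite{agdur}. Let $k=2$, and let the \emph{diamond} $D$ be $K_4$ minus an edge, with the two non-adjacent vertices as its \emph{tips}. The diamond is $\{K_3\}$-whole. However, two diamonds glued at their tips form a graph which is $\{K_3,D\}$-whole and not $\{K_3\}$-whole.
\end{example}

What goes wrong is that no triangle contains both tips. This suggests the following condition.

\begin{definition}
An $\Rset$-cluster \emph{absorbs} a subgraph $C$ if $C$ has at least $k$ vertices, and every set of $k$ vertices of $C$ lies in some member of the cluster.
\end{definition}

\begin{lemma}\label{lem:absorb}
Let $\Rset\subseteq\Sset$, and let $\cC$ be an $\Sset$-cluster of $G$ each of whose members is an $\Rset$-copy or is absorbed by an $\Rset$-cluster of $G$. Then $\cC$ contains exactly one $\Rset$-cluster, and its vertex set is $V(\cC)$.
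\end{lemma}
\begin{proof}
We may assume that the members of $\cC$ have at least $k$ vertices, since otherwise $\cC$ is a single $\Rset$-copy. A set of $k$ vertices lies in members of at most one $\Rset$-cluster. So each member of $\cC$ is absorbed by exactly one $\Rset$-cluster, which for an $\Rset$-copy is its own, and touching members are absorbed by the same one.
\end{proof}

\section{Decidability for small overlaps}

\begin{theorem}\label{thm:small}
Let $\Rset$ and $\Sset$ be sets of connected graphs on at most $m$ vertices.
\begin{enumerate}
    \item[(a)] If $k\le3$ and the two schemes agree on all graphs with at most $3m$ vertices, they are equal.
    \item[(b)] If $k\le2$ and the two schemes have the same whole graphs with at most $3m$ vertices, they are isomorphic.
\end{enumerate}
\end{theorem}

We split the proof into several lemmas, starting by disposing of the smallest motifs.

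\begin{lemma}
It suffices to prove Theorem~\ref{thm:small} when all motifs have more than $k$ vertices.
\end{lemma}
\begin{proof}
A copy with fewer than $k$ vertices touches nothing. A copy with exactly $k$ vertices touches only copies containing its vertex set, and these touch each other. So deleting the motifs with at most $k$ vertices removes the parts of size at most $k$ and changes nothing else. In particular, it preserves the hypotheses.

It remains to compare these small parts. A set $p$ with $|p|\le k$ is a part exactly when it is the vertex set of a copy and, if $|p|=k$, lies in no copy with more vertices. So if $p$ is a part for only one of the schemes, this is already visible in $G|_p$ or in $G|_{V(C)}$ for some copy $C$. That graph has at most $m$ vertices, which settles (a). In (b), a whole graph with at most $k$ vertices has at most $m$ vertices, and is covered by the hypothesis.
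\end{proof}

For the rest of the section, all motifs are connected and have more than $k$ vertices. The next three lemmas assume the hypotheses of (a), and they also hold with $\Rset$ and $\Sset$ exchanged.

\begin{lemma}\label{lem:pair}
Let $C_1$ and $C_2$ be touching $\Sset$-copies in $G$, possibly equal, and let $U=V(C_1\cup C_2)$.
\begin{enumerate}
    \item Only one $\Sset$-cluster of $G|_U$ has vertex set $U$.
    \item The graph $C_1\cup C_2$ contains an $\Rset$-copy, and all of its $\Rset$-clusters have vertex set $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
If a copy $C$ in $G|_U$ has a vertex in $V(C_1)\cap V(C_2)$, then
$$|V(C)\cap V(C_1)|+|V(C)\cap V(C_2)|\ge k+2>2(k-1),$$
because $k\le3$. So $C$ touches $C_1$ or $C_2$, which proves the first claim.

A copy in $C_1\cup C_2$ with no such vertex lies inside $C_1$ or $C_2$, as it is connected. Thus $U$ is the only $\Sset$-part of $C_1\cup C_2$, and by hypothesis it is also the only $\Rset$-part.
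\end{proof}

\begin{lemma}\label{lem:leaf}
Let $k=3$. If two $\Rset$-copies $R_1$ and $R_2$ share an edge $uv$, and $v$ is a leaf of both, they lie in the same $\Rset$-cluster.
\end{lemma}
\begin{proof}
Let $x_i\ne v$ be a neighbour of $u$ in $R_i$. If $x_1\in V(R_2)$ or $x_2\in V(R_1)$, the copies touch. Otherwise, replace the leaf $v$ by $x_2$ in $R_1$ and by $x_1$ in $R_2$. Each new copy touches the copy it came from, since motifs have at least four vertices, and the two new copies share $u$, $x_1$ and $x_2$.
\end{proof}

\begin{lemma}\label{lem:nested}
In any graph $G$, if an $\Rset$-copy $R$ is a subgraph of an $\Sset$-copy $C$, then the $\Rset$-cluster of $R$ and the $\Sset$-cluster of $C$ have the same vertex set.
\end{lemma}
\begin{proof}
We prove this, together with the statement with $\Rset$ and $\Sset$ exchanged, by induction on $|V(G)|$. Let $\cA$ be the cluster of $R$ and $\cC$ the cluster of $C$. The main step is the following.

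\paragraph*{Claim.} \emph{Let $C_1,C_2\in\cC$ touch, and suppose that $U=V(C_1\cup C_2)$ is not all of $V(\cC)$. Then any $\Rset$-copies $R_1\subseteq C_1$ and $R_2\subseteq C_2$ lie in the same $\Rset$-cluster of $G$.}

\medskip
Let us first deduce the lemma. Given $y\in V(\cC)$, take a path $C=C_1,\dots,C_j$ in $\cC$ with $y\in V(C_j)$. By Lemma~\ref{lem:pair} we can pick $\Rset$-copies $R_i\subseteq C_i$, with $R_1=R$. If no two consecutive $C_i$ cover $V(\cC)$, the claim gives $R_j\in\cA$, and $\cA$ covers $C_j$ by Lemma~\ref{lem:pair}. Otherwise, let $C_i,C_{i+1}$ be the first two that do. Then $R_i\in\cA$, and $\cA$ covers $C_i\cup C_{i+1}$ by the same lemma. Either way $y\in V(\cA)$, so $V(\cC)\subseteq V(\cA)$.

Now $R$ in turn contains an $\Sset$-copy, which touches $C$ and so lies in $\cC$. Exchanging the two sets of motifs gives $V(\cA)\subseteq V(\cC)$.

\paragraph*{Proof of the claim:} Let $\cC_0$ be the unique $\Sset$-cluster of $G|_U$ with vertex set $U$, and let $\cA_i$ be the $\Rset$-cluster of $R_i$ in $G|_U$. By Lemma~\ref{lem:pair}, $V(\cA_i)=U$.

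Call an edge \emph{outer} if it has an end outside $U$. An \emph{exit} is an $\Sset$-copy which touches $\cC_0$ and has a vertex outside $U$. Exits exist, since $V(\cC)\ne U$. Choose an exit $D$ with as few outer edges as possible, and let $F\ne\emptyset$ be the set of these edges.

The graph $H=G|_U\cup D$ has at most $3m$ vertices. It does not have $U$ as an $\Sset$-part, because the only candidate cluster is $\cC_0$, which $D$ touches. So $U$ is not an $\Rset$-part of $H$ either. Hence, for $i=1,2$, there is an $\Rset$-copy $E_i\subseteq H$ that has a vertex outside $U$ and touches some $E_i'\in\cA_i$.

We show that $E_i$ contains all of $F$. Pick an $\Sset$-copy inside $E_i'$. By the induction hypothesis for $G|_U$, its cluster there has vertex set $U$, so it belongs to $\cC_0$. By Lemma~\ref{lem:pair}, its cluster in the graph $E_i'\cup E_i$ covers that graph. Following a path in this cluster until it first leaves $U$, we find an exit inside $E_i'\cup E_i$. The outer edges of this exit lie in $E_i$, and therefore in $F$. By minimality they are all of $F$.

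If the edges of $F$ cover at least $k$ vertices, then $E_1$ and $E_2$ touch. If not, then $k=3$ and $F$ is a single edge $uv$ with $u\in U$ and $v\notin U$. Now $v$ is a leaf of both $E_1$ and $E_2$, and Lemma~\ref{lem:leaf} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}(a)]
Every $\Sset$-copy contains an $\Rset$-copy by Lemma~\ref{lem:pair}, so every $\Sset$-part is an $\Rset$-part by Lemma~\ref{lem:nested}. The converse is symmetric.
\end{proof}

This argument relied on spurious parts, at the point where we concluded that $U$ is not an $\Rset$-part of $H$. For isomorphism we need a different idea.

\begin{lemma}\label{lem:arm}
Let $k=2$, let $C,D_1,\dots,D_l$ be a path of copies, and let $x\in V(D_l)\setminus V(C)$. Then one or two of the $D_i$ form a connected family together with $C$, and have a union $A$ with the following property: the set $X=V(A)\setminus V(C)$ lies in one of them, and either $|X|\ge2$ or $X=\{x\}$.
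\end{lemma}
We call $(A,X)$ an \emph{arm} of the path towards $x$.
\begin{proof}
Copies have at least three vertices, so a copy with at most one vertex outside $C$ touches $C$. If all the $D_i$ are of this kind, take $A=D_l$. Otherwise, let $D_i$ be the first that is not. If it touches $C$, take $A=D_i$. If it does not, then $i>1$ and one of the vertices it shares with $D_{i-1}$ lies outside $C$. This is the only vertex of $D_{i-1}$ outside $C$, so we may take $A=D_{i-1}\cup D_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}(b)]
For $k=1$ the parts are disjoint, so all of them are maximal. By the proof of Lemma~\ref{lem:iso} the schemes then agree on graphs with at most $3m$ vertices, and (a) applies.

Let $k=2$. By symmetry and Lemma~\ref{lem:iso}, it suffices to show that an $\Sset$-whole graph $G$ with more than $3m$ vertices is $\Rset$-whole. Let $\cC$ be an $\Sset$-cluster covering $G$.

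A \emph{brick} is a whole graph on at most $3m$ vertices which stops being whole if any edge is deleted. By hypothesis, this means the same for $\Rset$ and for $\Sset$. Every whole graph on at most $3m$ vertices has a brick as a spanning subgraph. For either set of motifs, a cluster that covers a brick uses all its edges.

Grow a connected subfamily of $\cC$ until it first covers more than $2m$ vertices, and take a spanning brick of its union. Let $P$ be the union of all bricks in $G$ that can be reached from this one through bricks successively sharing an edge. Then
\begin{equation}\label{eq:closed}
\text{every brick in $G$ that shares an edge with $P$ is a subgraph of $P$.}
\end{equation}
Copies that share an edge touch. So for either set of motifs, the copies inside $P$ form a connected family using all edges of $P$. In particular $P$ is $\Rset$-whole, and we need only show that $V(P)=V(G)$. Let $\cA\subseteq\cC$ be the family of $\Sset$-copies inside $P$.

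Suppose $y\in V(G)\setminus V(P)$. Take a shortest path $C_0,\dots,C_j$ in $\cC$ such that $C_0$ touches $\cA$ and $y\in V(C_j)$. None of $C_1,\dots,C_j$ touches $\cA$.

For each $x\in V(P)\setminus V(C_0)$, Lemma~\ref{lem:arm} applied to a path from $C_0$ through $\cA$ gives an arm $(A,X)$ towards $x$, with $A\subseteq P$. A spanning brick of $C_0\cup A$ has an edge at a vertex of $X$, and this is an edge of $A$. So~\eqref{eq:closed} gives $V(C_0)\subseteq V(P)$. Thus $y\notin V(C_0)$, and the path $C_0,\dots,C_j$ has an arm $(A',X')$ towards $y$.

As $|V(P)|>2m$, we can take $x$ above to lie outside $X'$. We have $|X\cap X'|\le1$, since these sets lie in copies that do not touch. Since also $x\notin X'$ and $y\notin X$, neither of $X$ and $X'$ contains the other.

The graph $C_0\cup A\cup A'$ is whole and has at most $3m$ vertices, so it has a spanning brick. This brick uses an edge of $A$ at a vertex of $X\setminus X'$, and so lies in $P$ by~\eqref{eq:closed}. It also uses an edge of $A'$ at a vertex of $X'\setminus X$. Hence some $C_i$ with $i\ge1$ contains an edge of $P$ and touches $\cA$, a contradiction.
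\end{proof}

\section{Undecidability for large overlaps}\label{sec:undec}

\begin{theorem}\label{thm:large}
Let $1\le d\le\lceil k/2\rceil$.
\begin{enumerate}
    \item[(a)] If $d\le k-3$, there is a finite set $\Rset$ of $d$-connected graphs for which it is undecidable whether a given $d$-connected graph $B$ satisfies $\Pi_{\Rset\cup\{B\},k}=\Pi_{\Rset,k}$.
    \item[(b)] If $d\le k-2$, the same holds with isomorphism in place of equality.
\end{enumerate}
\end{theorem}

Taking $d=1$ gives the second part of Theorem~\ref{thm:main}. We treat the two cases together. The motif $B$ will encode the input of a machine, and its effect will be to join two clusters. One of these sweeps up all common neighbours of a certain set of $d$ vertices. The other follows the computation, and stays among those common neighbours unless the machine halts.

\begin{definition}
A \emph{queue machine} has a finite alphabet $\Sigma$ containing the letters $\vdash,0,1,\dashv,\halt$, and a rule $\delta:\Sigma'\times\Sigma\to\Sigma'\times\{0,1\}$, where $\Sigma'=\Sigma\setminus\{\vdash,0,1\}$. Its run on a binary word $w$ starts with
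$$a_0a_1\cdots a_n={\vdash}\,w\,{\dashv},\qquad \pi(1)=\dots=\pi(n)=0.$$
For $t\ge n$, the run halts if $a_t=\halt$, and otherwise continues by
$$\bigl(a_{t+1},\,\pi(t+1)-\pi(t)\bigr)=\delta\bigl(a_t,a_{\pi(t)}\bigr).$$
\end{definition}

Notice that $\pi(t)<t$. This is an ordinary finite automaton with a queue, namely $a_{\pi(t)}\cdots a_t$. It stores its state in the last letter written, and when it has nothing to write it writes a dummy letter, to be skipped when read. Such automata can run tag systems, and so can simulate Turing machines~\cite{cocke}. We fix a queue machine for which the set of inputs with a halting run is undecidable.

We now turn runs into graphs. The \emph{labels} are the letters of $\Sigma$ and one further symbol $*$, and we number them $1,\dots,r$.

\begin{definition}
The \emph{gadget} with the $i$th label consists of a $q$-clique, its \emph{core}, and $2k+2$ further pairwise non-adjacent vertices, its \emph{terminals}. The core contains a distinguished set of $d$ vertices, the \emph{root}. The terminals are the $k$ vertices of the \emph{in-link}, the $k$ vertices of the \emph{out-link}, the \emph{cell} and the \emph{pointer}. In this order, their degrees are
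$$k+1,\ k+2,\ \dots,\ 3k,\qquad 3k+r+1-i,\qquad 3k+r+1+i.$$
Each terminal is adjacent to the entire root, except that the cell of the gadget labelled $\halt$ has no neighbour in the root. Each core vertex outside the root is adjacent to at most one terminal. We take $q$ to be $d+2$ plus the sum of the degrees above, which does not depend on $i$.
\end{definition}

All gadgets have the same numbers of vertices and of edges. The label and the roles of the terminals can be read off from the degrees, and the root is the set of vertices adjacent to several terminals. So these notions make sense for any copy of a gadget.

A vertex is \emph{marked} for a root if it lies outside the root and is adjacent to all of it. A \emph{sweeper} on a gadget is that gadget with one new vertex, adjacent to exactly the root. The \emph{basic} motifs are the gadgets, the sweeper on the gadget labelled $*$, and, in case (a) only, the sweeper on the gadget labelled $\vdash$.

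\begin{definition}
For an input $w$, take disjoint gadgets $T_*,T_0,T_1,\dots$ with labels $*,a_0,a_1,\dots$, and identify all their roots to one set $Z$. For each $t\ge1$, identify the in-link of $T_t$ with the out-link of $T_{t-1}$, and the pointer of $T_t$ with the cell of $T_{\pi(t)}$. The result is the \emph{model} $M_w$, which is finite if and only if the run halts. We let
$$B_w=T_*\cup T_0\cup\dots\cup T_n,$$
with root $Z$. A graph is \emph{legal} if it is isomorphic to a subgraph of some model.
\end{definition}

\begin{lemma}\label{lem:rigid}
The only copies of gadgets in $M_w$ are $T_*,T_0,T_1,\dots$. In particular, all basic copies in $M_w$ have root $Z$.
\end{lemma}
\begin{proof}
Each of these gadgets is an induced subgraph of $M_w$, and no two terminals are adjacent in $M_w$. So a $q$-clique contains a core vertex outside $Z$ of some gadget $T$ in the list, and therefore lies in $T$. Terminals have degree less than $q-1$ in $T$, so the clique is the core of $T$.

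A vertex outside $T$ has at most $d<k+1$ neighbours in this core. Hence a copy of a gadget with this core lies inside $T$, and by counting edges it is $T$.
\end{proof}

\begin{definition}\label{def:errors}
The \emph{error motifs} are the following graphs.
\begin{enumerate}
    \item Unions of at most $k+4$ basic copies with a common root, some four or fewer of which have an illegal union.
    \item Unions of at most $3k$ basic copies with exactly two roots among them, such that the copies with one root and the copies with the other cover at least $d$ common vertices.
\end{enumerate}
The set $\Rset$ consists of the basic motifs and the error motifs, up to isomorphism.
\end{definition}

The set $\Rset$ is finite and does not depend on $w$, so the reduction never has to decide whether a graph is legal. Every error motif is illegal, those of the second kind by Lemma~\ref{lem:rigid}. Basic motifs are $d$-connected, and so is a union of two $d$-connected graphs with $d$ common vertices. Hence $B_w$ and all members of $\Rset$ are $d$-connected.

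Fix $w$, and write $\Sset=\Rset\cup\{B_w\}$.

\begin{lemma}\label{lem:halts}
If the run on $w$ halts, then $\Pi_{\Sset,k}\ne\Pi_{\Rset,k}$, and in case (b) the schemes are not isomorphic.
\end{lemma}
\begin{proof}
The only $\Rset$-copies in $M_w$ are its gadgets and the sweepers on them. A sweeper on $T_*$ shares at most $d+1$ vertices with any $T_t$, and in case (a) at most $d+2$ with any sweeper on $T_0$. These numbers are less than $k$. So there are exactly two $\Rset$-clusters, one containing $T_*$ and one containing all the $T_t$.

The copy $B_w$ touches both, so the only $\Sset$-part is $V(M_w)$. But the cluster of $T_*$ misses the cell of the last gadget, which is not marked. In case (b), the other cluster misses $V(T_*)\setminus Z$, so $M_w$ is not $\Rset$-whole.
\end{proof}

For the converse we have to consider an arbitrary graph $G$. For a set $z$ of $d$ vertices, let $U_z$ be the set of vertices covered by the basic copies with root $z$. We call $z$ \emph{dirty} if some four or fewer of these copies have an illegal union, or if $|U_z\cap U_{z'}|\ge d$ for some $z'\ne z$. Otherwise $z$ is \emph{clean}.

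\begin{lemma}\label{lem:dirty}
A copy of $B_w$ with a dirty root is absorbed by an $\Rset$-cluster.
\end{lemma}
\begin{proof}
Let $z$ be the root, and fix basic copies witnessing that it is dirty. At most four are needed in the first case, and at most $2d\le2k$ in the second. Any $k$ vertices of $U_z$ are covered by at most $k$ basic copies with root $z$, and adding these to the witnesses gives a copy of an error motif. All the copies obtained in this way contain the witnesses, so they touch each other.
\end{proof}

\begin{lemma}\label{lem:clean}
Suppose the run on $w$ does not halt, and let $\cC$ be the $\Sset$-cluster of a copy of $B_w$ with a clean root $z$. Then some $\Rset$-cluster in $\cC$ has vertex set $V(\cC)$. In case (a), all of them do.
\end{lemma}
\begin{proof}
We determine $\cC$ in three steps.

\paragraph*{Other roots do not interfere:} A basic copy or a copy of $B_w$ with another root meets $U_z$ in at most $d-1$ vertices. A copy of an error motif is a union of basic copies with at most two roots, and these roots are dirty, hence different from $z$. So it meets $U_z$ in at most $2(d-1)<k$ vertices. Therefore $\cC$ consists of basic copies and copies of $B_w$ with root $z$. From now on, a gadget will mean a copy of a gadget in $G$ with root $z$.

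\paragraph*{The gadgets follow the run:} The \emph{own} vertices of a gadget are those outside its root, in-link and pointer, except that for the labels $*$ and $\vdash$ they are all the vertices outside the root. A gadget \emph{follows} another if its in-link is the out-link of the other. The following statements hold in every model, and each concerns only two gadgets at a time. Since any two of our gadgets have a legal union, Lemma~\ref{lem:rigid} shows that they hold here too.
\begin{enumerate}
    \item[(i)] At most one gadget is labelled $\vdash$, and at most one is labelled $*$. The latter meets the others only in the root.
    \item[(ii)] No vertex is an own vertex of two gadgets.
    \item[(iii)] If an in-link vertex of $S'$ is an own vertex of $S\ne S'$, then $S'$ follows $S$.
    \item[(iv)] No two gadgets have the same in-link.
\end{enumerate}

Write our copy of $B_w$ as $S_*\cup S_0\cup\dots\cup S_n$. By (i) and (iv), it is the only copy of $B_w$ with root $z$. Continue the sequence, letting $S_{t+1}$ be the gadget that follows $S_t$, for as long as there is one.

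We claim that $S_t$ has label $a_t$, and that for $t\ge1$ its pointer is the cell of $S_{\pi(t)}$. This is true for $t\le n$. Suppose that it holds up to some $t\ge n$, and that $S_{t+1}$ exists. As $z$ is clean, we can embed
$$S_t\cup S_{t+1}\cup S_{\pi(t)}\cup S_{\pi(t)+1}$$
in some model. By Lemma~\ref{lem:rigid} the four gadgets go to $T_s$, $T_{s+1}$, $T_u$ and $T_{u+1}$ for some $s$ and $u$, and the pointer of $T_s$ is the cell of $T_u$. The label $a_t$ of $T_s$ lies in $\Sigma'$, so $T_{s+1}$ was produced by the rule $\delta$. It therefore has label $a_{t+1}$, and its pointer is the cell of $T_{u+\pi(t+1)-\pi(t)}$. The embedding is injective, so the claim holds for $t+1$.

It follows that no $S_t$ is labelled $\halt$, so that all vertices of $S_*$ and of the $S_t$ outside $z$ are marked for $z$. It also follows that each vertex of $\bigcup_t S_t$ outside $z$ is an own vertex of some $S_t$.

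\paragraph*{No other gadget joins the cluster:} Suppose a gadget $S$ shares two vertices outside $z$ with $\bigcup_tS_t$. One of them is not the pointer of $S$, so it is an own vertex or an in-link vertex of $S$. It is also an own vertex of some $S_t$. By (ii)--(iv), $S$ is $S_t$ or $S_{t+1}$.

So a gadget other than $S_*$ and the $S_t$ shares at most $d+1<k$ vertices with $S_*\cup\bigcup_tS_t$. It shares at most $d+1$ vertices with a sweeper on $S_*$, and in case (a) at most $d+2<k$ with a sweeper on $S_0$. By (i), these are the only sweepers with root $z$.

Thus $\cC$ consists of the copy of $B_w$, the gadgets $S_*$ and $S_t$, and these sweepers, and $V(\cC)$ consists of $z$ and all vertices marked for $z$. The $\Rset$-cluster of $S_*$ covers this set, by means of its sweepers. In case (a) the same is true of the $\Rset$-cluster of $S_0$, and every $\Rset$-copy in $\cC$ lies in one of these two clusters.
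\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Suppose the run on $w$ does not halt. To each $\Sset$-cluster of any graph we can apply either Lemma~\ref{lem:clean}, or Lemmas~\ref{lem:dirty} and~\ref{lem:absorb}. So it contains an $\Rset$-cluster with the same vertex set, and in case (a) all $\Rset$-clusters in it have that vertex set. Since every $\Rset$-cluster lies in an $\Sset$-cluster, the schemes are isomorphic, and in case (a) they are equal.

Together with Lemma~\ref{lem:halts}, this shows that the schemes are equal in case (a), or isomorphic in case (b), exactly when the run does not halt. As $B_w$ is computable from $w$, the theorem follows.
\end{proof}

\begin{remark}
It follows that for these fixed sets $\Rset$, no computable function of $|V(B)|$ can take the place of the bound $3m$ in Theorem~\ref{thm:small}. The changes needed for hypergraph motifs are given in Appendix~\ref{app:hyper}.
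\end{remark}

\section{Highly connected motifs}

Call a graph \emph{$k$-inseparable} if it has more than $k$ vertices and stays connected whenever at most $k$ vertices are deleted. These are the $(k+1)$-connected graphs together with $K_{k+1}$. Say that $\Rset$ \emph{saturates} a graph $B$ if some $\Rset$-cluster of $B$ itself absorbs $B$. For inseparable motifs, the problem seen in Example~\ref{ex:diamond} is the only one that can occur.

\begin{theorem}\label{thm:insep}
For any $k$, and any sets $\Rset$ and $\Sset$ of $k$-inseparable graphs, the following are equivalent:
\begin{enumerate}
    \item The schemes $\Pi_{\Rset,k}$ and $\Pi_{\Sset,k}$ are equal.
    \item They are isomorphic.
    \item Each of $\Rset$ and $\Sset$ saturates every member of the other.
\end{enumerate}
\end{theorem}
\begin{proof}
If the third condition holds, both schemes equal $\Pi_{\Rset\cup\Sset,k}$ by Lemma~\ref{lem:absorb}. So it remains to assume that they are isomorphic, and show that $\Rset$ saturates each $B\in\Sset$.

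For every set $X$ of $k$ vertices of $B$, let $B_X$ be the copy of $B$ obtained by keeping $X$ and replacing the other vertices by new ones. Let $G$ be the union of $B$ and all the $B_X$, and note that $G|_{V(B)}=B$. The graph $G$ is $\Sset$-whole, so some $\Rset$-cluster $\cA$ covers it.

An $\Rset$-copy with a vertex in $V(B_X)\setminus X$ lies in $B_X$, since otherwise deleting $X$ would disconnect it. So every $\Rset$-copy lies in exactly one of $B$ and the $B_X$. If a copy in $B_X$ touches a copy not in $B_X$, the latter contains $X$, and hence lies in $B$.

For each $X$, the cluster $\cA$ has members both in $B_X$ and not in $B_X$, so it has a member in $B$ containing $X$. Moreover, on a path between members of $\cA$ in $B$, each excursion into some $B_X$ leaves from and returns to copies in $B$ containing $X$. These touch, so the excursion can be skipped. The members of $\cA$ in $B$ therefore form a cluster of $B$ that absorbs $B$.
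\end{proof}

\begin{example}
For $k=2$, it is not enough in Theorem~\ref{thm:insep} that the motifs be $2$-connected. Let $D^+$ be the diamond $D$ with a new vertex joined to both tips. The set $\Rset=\{K_3,D^+\}$ does not saturate $D$, and yet $\Pi_{\Rset\cup\{D\},2}=\Pi_{\Rset,2}$.

Indeed, in any graph the two triangles of a diamond lie in one $\Rset$-cluster, and each pair of its vertices other than the tips lies in a member of that cluster. Suppose a copy of $K_3$, $D$ or $D^+$ meets the diamond in exactly its tips. These motifs have diameter at most two, so the tips are adjacent or have a common neighbour outside the diamond. Then the tips also lie in a member of the cluster. Finally, two diamonds with at least three common vertices share an edge. So diamonds never enlarge an $\Rset$-cluster or join two of them.
\end{example}

\section{Open problems}

For $k\ge6$, comparing schemes is undecidable for $\lceil k/2\rceil$-connected motifs and decidable for $(k+1)$-connected motifs. We do not know where between these values the change occurs. The bound $\lceil k/2\rceil$ comes from the need to keep error motifs with two roots away from a third, clean, root.

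Our motifs are also large, and there are very many of them. It would be interesting to know whether one can decide if two single graphs represent the same scheme.

\begin{thebibliography}{9}
\bibitem{agdur} V. Agdur, \emph{A classification of overlapping clustering schemes for hypergraphs}, arXiv:2404.03332.
\bibitem{cm} G. Carlsson and F. Mémoli, \emph{Classifying clustering schemes}, Found. Comput. Math. 13 (2013), 221--252.
\bibitem{cocke} J. Cocke and M. Minsky, \emph{Universality of tag systems with $P=2$}, J. ACM 11 (1964), 15--20.
\bibitem{cghs} J. Culbertson, D. P. Guralnik, J. Hansen and P. F. Stiller, \emph{Consistency constraints for overlapping data clustering}, arXiv:1608.04331.
\bibitem{fr} D. Figueira and M. Romero, \emph{Conjunctive regular path queries under injective semantics}, arXiv:2304.06232.
\bibitem{mp} F. Mémoli and G. V. F. Pinto, \emph{Motivic clustering schemes for directed graphs}, arXiv:2001.00278.
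\bibitem{nsv} F. Neven, T. Schwentick and V. Vianu, \emph{Finite state machines for strings over infinite alphabets}, ACM Trans. Comput. Log. 5 (2004), 403--435.
\bibitem{palla} G. Palla, I. Derényi, I. Farkas and T. Vicsek, \emph{Uncovering the overlapping community structure of complex networks in nature and society}, Nature 435 (2005), 814--818.
\bibitem{shmueli} O. Shmueli, \emph{Equivalence of Datalog queries is undecidable}, J. Logic Programming 15 (1993), 231--241.
\end{thebibliography}

\appendix

\section{Hypergraph motifs}\label{app:hyper}

Here we prove the third part of Theorem~\ref{thm:main}. The motifs may now be disconnected and may have \emph{loops}, meaning edges with one vertex. Parallel edges have no effect on the schemes, so we identify them.

\paragraph*{Isomorphism for $k\ge2$, and equality for $k\ge3$:} Carry out the construction of Section~\ref{sec:undec} with $d=0$, and call a vertex marked if it has a loop. Put a loop on every vertex of every gadget and sweeper, except for the cell of the gadget labelled $\halt$. The only root is now the empty set. So there are no error motifs of the second kind, and a graph in which the root is clean has no copies of error motifs at all.

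Lemma~\ref{lem:rigid} holds by the same argument applied to the edges of size two, since these determine the label and hence the loops. The remaining proofs are unchanged. The conditions $d\le k-2$ and $d\le k-3$ become $k\ge2$ and $k\ge3$.

\paragraph*{Equality for $k=2$:} Keep $d=0$ and the loops, but discard the gadget labelled $*$ and the old sweepers. In every model, and in $B_w$, replace $T_*$ by a \emph{frame}. This has $17$ new unmarked vertices, indexed by $\mathbb{Z}_{17}$, and the following edges, where $i$ ranges over $\mathbb{Z}_{17}$ and $x,x'$ are two fixed core vertices of $T_0$:
\begin{align*}
\text{red:}&\quad \{i,i+1,i+2\},\quad\{0,1,2,3\},\\
\text{blue:}&\quad \{i,i+4,i+8\},\quad\{4,8,12,16\},\quad\{4,8,12,x,x'\}.
\end{align*}
The colours are only names. The edges of each colour form a connected family covering $\mathbb{Z}_{17}$. A red and a blue edge share at most one vertex, since the differences $\pm1,\pm2,\pm3$ and $\pm4,\pm8,\pm12$ are distinct modulo $17$.

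The basic motifs are the gadgets, the single edges of sizes $3$, $4$ and $5$, and one sweeper, which is an edge of size $4$ together with a separate looped vertex. In Definition~\ref{def:errors} and in the definition of dirty, replace the number four by $35$ throughout. Lemma~\ref{lem:dirty} holds as before, and the copies of gadgets in a model are still only the $T_t$.

Suppose the run halts. The edge $\{0,1,2,3\}$ is disjoint from the blue edges of sizes $4$ and $5$. So in $M_w$, the red edges and the sweepers on $\{0,1,2,3\}$ touch no other $\Rset$-copy. They form a cluster that misses the last cell, while the only $\Sset$-part is $V(M_w)$. The schemes therefore differ.

Suppose the run does not halt, and consider a copy of $B_w$ in a graph where the root is clean. A model has exactly $34$, $2$ and $1$ edges of sizes $3$, $4$ and $5$, so our graph has no edges of these sizes besides those of the frame. Every gadget is disjoint from every edge of size $3$, since this is so in the models, and thus it avoids $\mathbb{Z}_{17}$.

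As in Lemma~\ref{lem:clean}, the copy of $B_w$ is unique, the gadgets $S_t$ have only marked vertices, and any other gadget has at most one vertex in their union. Hence the $\Sset$-cluster of our copy consists of that copy, the $S_t$, the edges of the frame and the sweepers. Its vertex set consists of $\mathbb{Z}_{17}$ and all marked vertices. Each $\Rset$-copy in it lies in the $\Rset$-cluster of the red edges or in that of the blue edges, and both of these cover this set. All other $\Sset$-clusters, in any graph, are dealt with by Lemmas~\ref{lem:dirty} and~\ref{lem:absorb}, so the schemes are equal. \qed

\end{document}
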